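\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\SOT}{\mathrm{SOT}}
\newcommand{\UOT}{\mathrm{UOT}}
\newcommand{\SUOT}{\mathrm{SUOT}}
\newcommand{\USOT}{\mathrm{USOT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Comparisons for Sliced Unbalanced Optimal Transport,\\ Including the Critical Exponent}
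\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport (UOT) compares positive measures of arbitrary masses. It has two sliced surrogates, SUOT and USOT, introduced by Bonet et al.\ together with a bound $\UOT\le C\,\SUOT^{1/(d+1)}$ on compact subsets of $\R^d$. We determine the optimal H\"older exponent between any two of these three losses, for every cost $|x-y|^p$, every $d\ge2$ and all marginal penalties of a given power type, and we prove that it is always attained. In the Gaussian--Hellinger--Kantorovich setting, the exponent between UOT and either surrogate is $2/(d+2)$, while the exponent between the two surrogates is $1/2$ in all dimensions. The result is also new for balanced transport. There, the optimal exponents were recently found by Zighem, with a logarithmic loss at the critical order $p=(d+2)/2$. We remove this loss. In particular, $\W_2^2\le C\,\SW_2$ for probability measures on the unit disc.
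\end{abstract}

\section{Introduction}

A sliced loss compares two measures through their one-dimensional projections \citep{rabin}. It is much cheaper to evaluate than the transport cost that it replaces, but it can be small when this cost is comparatively large. Comparison inequalities quantify how far apart the two can be, and they allow a guarantee for the surrogate to be converted into a guarantee for the original problem.

\textbf{Slicing unbalanced transport.}
Unbalanced OT replaces the marginal constraints of optimal transport (OT) with penalties \citep{liero}. \citet{bonet} combined it with slicing in two ways. Their loss SUOT solves a separate unbalanced problem in each direction, whereas USOT reweights the inputs once and then applies sliced OT. They showed that $\SUOT\le\USOT\le\UOT$. In the converse direction, their Theorem~3.11 states that, for bounded masses and supports,
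\begin{equation}\label{eq:source}
\UOT(\al,\be)\le C\,\SUOT(\al,\be)^{1/(d+1)},
\end{equation}
for the cost $|x-y|^p$ with Kullback--Leibler (KL) penalties and $p\ge1$, or with total variation (TV) penalties and $p=1$. We know of no later improvement of \eqref{eq:source}, and of no sharp comparison between the two surrogates.

\textbf{Sharp comparisons in the balanced case.}
The exponent $1/(d+1)$ goes back to the comparison of the Wasserstein distance $\W_p$ with its sliced version $\SW_p$ by \citet{bonnotte}. For $p=1$, \citet{carlier} replaced it with the optimal value $1/d$. For the max-sliced distance of order one, \citet{bobkov} obtained the exponent $2/(d+2)$, which \citet{nilesweed} proved to be optimal. The strongest result to date is due to \citet{zighem}. Set
\begin{equation}\label{eq:kappa}
s_p\triangleq2+\frac{d-2}{\min(p,2)},\qquad \kappa\triangleq\max(p,s_p).
\end{equation}
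Zighem proves that $\W_p\le C\,\SW_p^{1/\kappa}$ on a ball when $p\neq(d+2)/2$, and that no larger exponent is possible. At $p=(d+2)/2$, which includes the quadratic cost in the plane, the bound obtained is $\W_p^p\le C\,\SW_p\log(e+1/\SW_p)$. The logarithm arises because the proof adds up separate estimates for the dyadic scales, and at the critical order these estimates all have the same size.

\textbf{Contributions.}
We prove optimal converses to the three inequalities contained in $\SUOT\le\USOT\le\UOT$, with no exceptional parameter and no logarithm. As a special case, we obtain the critical balanced inequality $\W_p^p\le C\,\SW_p$. Two ingredients let us treat all scales together: a smooth function inserted between the Kantorovich potentials, and a maximal inequality on the sphere of directions. We also identify two effects that have no balanced counterpart. The exponent for SUOT depends on how flat the penalty is near its minimum, while the exponent for USOT does not. Moreover, the exponent between SUOT and USOT depends on this flatness alone. Finally, our results show that \eqref{eq:source} cannot hold for $p>d+1$, and give the correct exponent in that range.

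\textbf{Outline.}
Section~\ref{sec:background} defines the losses. Section~\ref{sec:results} states and discusses the results, whose proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Notations}
Throughout, $d\ge2$ and $p,q\in[1,\infty)$, with conjugate exponents $p',q'$. We write $B_R$ for the closed ball of radius $R$ centered at the origin of $\R^d$, and $\Mp(X)$ for the finite positive Borel measures on $X$. The mass of $\al$ is $m(\al)$, and the marginals of a plan $\pi$ are $\pi_1,\pi_2$. The uniform probability on $\Sd$ is $\sigma$, and $\al_\theta$ is the image of $\al$ under $x\mapsto\theta\cdot x$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$, and $\mathcal R_\theta f(t)$ is the integral of $f$ over the hyperplane $\{\theta\cdot x=t\}$.

\subsection{Unbalanced Optimal Transport}
An entropy function is a convex, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. Let $\varphi'_\infty=\lim_{s\to\infty}\varphi(s)/s$. Given the Lebesgue decomposition $\mu=u\al+\mu^\perp$, the associated divergence is $\D_\varphi(\mu|\al)\triangleq\int\varphi(u)\dd\al+\varphi'_\infty m(\mu^\perp)$.

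\begin{definition}[Unbalanced OT \citep{liero}]
For entropy functions $\varphi_1,\varphi_2$ and $\al,\be\in\Mp(\R^k)$, $\UOT(\al,\be)$ is the infimum over $\pi\in\Mp(\R^k\times\R^k)$ of the energy
\[
E(\pi)\triangleq\int|x-y|^p\dd\pi(x,y)+\D_{\varphi_1}(\pi_1|\al)+\D_{\varphi_2}(\pi_2|\be).
\]
\end{definition}

Imposing $\pi_1=\al$ and $\pi_2=\be$ gives the balanced cost $\OT(\al,\be)=\W_p(\al,\be)^p$, which is infinite if the masses differ. The exponents will depend on the penalties through a single number.

\begin{definition}[Order of an entropy]
An entropy function $\varphi$ has \emph{order $q$} if there are $c,C>0$ such that $c|s-1|^q\le\varphi(s)\le C|s-1|^q$ for all $s\in[0,2]$.
\end{definition}

For $\rho>0$, the TV entropy $\rho|s-1|$ has order $1$. The KL entropy $\rho(s\log s-s+1)$ has order $2$, as do the Hellinger and $\chi^2$ entropies. The Gaussian--Hellinger--Kantorovich (GHK) setting is $p=2$ with KL penalties.

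\subsection{Sliced Losses}
\begin{definition}[Sliced losses \citep{rabin,bonet}]
For $\al,\be\in\Mp(\R^d)$,
\begin{gather*}
\SOT(\al,\be)=\SW_p(\al,\be)^p\triangleq\int\OT(\al_\theta,\be_\theta)\dd\sigma(\theta),\qquad
\SUOT(\al,\be)\triangleq\int\UOT(\al_\theta,\be_\theta)\dd\sigma(\theta),\\
\USOT(\al,\be)\triangleq\inf_{\mu,\nu\in\Mp(\R^d)}\SOT(\mu,\nu)+\D_{\varphi_1}(\mu|\al)+\D_{\varphi_2}(\nu|\be).
\end{gather*}
\end{definition}

By \citet[Theorem 3.10]{bonet} and the choice $(\mu,\nu)=(\al,\be)$,
\begin{equation}\label{eq:easy}
\SUOT\le\USOT\le\min(\UOT,\SOT).
\end{equation}

\section{Sharp Comparison of UOT, SUOT and USOT}\label{sec:results}

We first give the inequalities and their balanced consequence, and then turn to their optimality.

\subsection{Comparison Inequalities}
Recall $\kappa$ from \eqref{eq:kappa}, and define
\[
\Lambda\triangleq\max\Big(\kappa,\;q,\;\frac{qd}{2p}\Big).
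\]
Since $s_p\ge\max(2,d/p)$, we have $\Lambda=\kappa$ whenever $q\le2$, and in particular for KL and TV.

\begin{theorem}[Comparison of the three losses]\label{thm:main}
Let $\varphi_1,\varphi_2$ have order $q$ and let $R,M>0$. There is a constant $C=C(d,p,\varphi_1,\varphi_2,R,M)$ such that, for all $\al,\be\in\Mp(B_R)$ of mass at most $M$,
\begin{align}
\UOT(\al,\be)&\le C\,\SUOT(\al,\be)^{1/\Lambda},\label{eq:m1}\\
\UOT(\al,\be)&\le C\,\USOT(\al,\be)^{1/\kappa},\label{eq:m2}\\
\USOT(\al,\be)&\le C\,\SUOT(\al,\be)^{1/q}.\label{eq:m3}
\end{align}
If $m(\al)=m(\be)$, then \eqref{eq:m1} also holds with $\OT(\al,\be)$ on the left. The constant in \eqref{eq:m3} can be chosen independently of $d$.
\end{theorem}

For KL and TV penalties, the exponent in \eqref{eq:m1} and \eqref{eq:m2} is therefore
\[
\frac{p}{d+2p-2}\ \text{ if }1\le p\le2,\qquad
\frac2{d+2}\ \text{ if }2\le p\le\frac{d+2}2,\qquad
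\frac1p\ \text{ if }p\ge\frac{d+2}2.
\]
It is strictly larger than the exponent in \eqref{eq:source} for all $p<d+1$. Since $\SUOT\le\SOT$, the theorem also contains a statement about balanced transport.

\begin{corollary}[Balanced OT: Critical order]\label{cor:balanced}
For every $p\ge1$ and all probability measures $\mu,\nu$ on $B_R$, one has $\W_p(\mu,\nu)\le C_{d,p}R^{1-1/\kappa}\,\SW_p(\mu,\nu)^{1/\kappa}$. For $p=(d+2)/2$, one has the stronger bound
\[
\W_p(\mu,\nu)^p\le C_dR^{p-1}\,\SW_2(\mu,\nu).
\]
\end{corollary}

For $p\ne(d+2)/2$, the first assertion is due to \citet[Theorem 1.1]{zighem}. The critical case is new. It also removes the logarithm from Zighem's max-sliced inequality, because the max-sliced distance dominates $\SW_p$.

The proof starts by bounding the transport cost by $\int h\dd(\mu-\nu)$, for a test function $h$ with $p$ derivatives. Related bounds are the inequality of \citet{rio} on the line, its extension to $\R^d$ for $p=2$ by \citet{bolbotowski}, and the Besov bound of \citet[Theorem 1.3]{zighem}. We build $h$ with a Whitney partition of unity \citep[Chapter VI]{steinSI}, in the spirit of the insertion lemma of \citet{ilmanen}. This makes the normalized frequency components of $h$ square summable, whereas the Besov bound only makes them bounded. Next, as in \citet{carlier} and \citet{zighem}, we write $h$ as an average of functions of $\theta\cdot x$. Instead of taking the Lipschitz constants of these functions, we evaluate their slopes at the projections of a fixed point $x$. As functions of $\theta$, the slopes coming from different scales are then almost orthogonal, and this eliminates the logarithm.

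\subsection{Optimality of the Exponents}

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\varphi_1,\varphi_2$ have order $q$ and let $R,M>0$. Write any one of \eqref{eq:m1}--\eqref{eq:m3} as $\mathcal L\le C(\mathcal L')^\gamma$. There exist $c>0$ and $\al_n,\be_n\in\Mp(B_R)$ of mass at most $M$ such that
\[
0<\mathcal L'(\al_n,\be_n)\to0\qquad\text{and}\qquad\mathcal L(\al_n,\be_n)\ge c\,\mathcal L'(\al_n,\be_n)^\gamma.
\]
\end{theorem}

Thus, as the losses tend to zero, only the constants in Theorem~\ref{thm:main} can be improved. For KL penalties and $p>d+1$, the optimal exponent in \eqref{eq:m1} is $1/p<1/(d+1)$, so \eqref{eq:source} fails in this range. The metrization of weak$^*$ convergence that \citet{bonet} deduce from it is unaffected, as any positive exponent suffices for that purpose.

The two theorems also show that SUOT and USOT are equivalent up to multiplicative constants if and only if $q=1$. With KL penalties, SUOT can be as small as the square of USOT, even in the plane. Our example for this adds a small mass to a background that covers it in every projection. SUOT absorbs this mass cheaply by reweighting each projection. The background has gaps, arranged so that no single reweighting can do the same in all directions. The other examples that we use are adapted from \citet[Section 4]{zighem}.

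\section{Conclusion}
We found the optimal H\"older comparisons between UOT, SUOT and USOT on bounded sets, and showed that they hold without logarithmic corrections. This includes the critical order of the balanced problem. For the usual penalties, the two surrogates control UOT with the same exponent, although with KL penalties they are not equivalent to each other. We did not optimize the constants, and their dependence on the dimension and on the strength of the penalties remains to be studied.

\appendix
\section{Postponed proofs for Section~\ref{sec:results}}\label{app:proofs}

We write $\lesssim$ for an inequality up to a constant depending only on $d,p,\varphi_1,\varphi_2,R,M$. Dilating $B_R$ to $B_1$ and replacing $\varphi_i$ by $R^{-p}\varphi_i$ divides every loss by $R^p$. Multiplying both measures by a constant multiplies every loss by that constant. We may thus take $R=1$ in the upper bounds, and use any fixed radius and mass bound in the examples.

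By convexity, entropies of order $q$ satisfy, for some $c_0>0$,
\begin{equation}\label{eq:entropy}
\varphi_i(s)\ge c_0\min(|s-1|^q,|s-1|)\ \ (s\ge0),\qquad \varphi'_{i,\infty}\ge c_0,\qquad \varphi_i(s)\lesssim1-s\ \ (0\le s\le1).
\end{equation}
The upper bounds use only \eqref{eq:entropy}, which remains true when $q$ is increased. Taking zero plans shows that all the unbalanced losses are $\lesssim1$.

\subsection{Comparison inequalities: Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:balanced}}

The proof uses three results, which we state here and prove in Appendices~\ref{app:lemmas} and~\ref{app:ridge}. For a Lipschitz function $g$, let
\[
Lg(s)\triangleq\sup_{t\neq s}\frac{|g(t)-g(s)|}{|t-s|}.
\]

\begin{lemma}[Truncated plans]\label{lem:plan}
Let $\mu,\nu\in\Mp(\R^k)$, and let $\pi$ be a plan of finite energy $E$ for $\UOT(\mu,\nu)$. There is a plan $\pi'\le\pi$ with $\pi'_1\le\mu$ and $\pi'_2\le\nu$ such that, for all bounded Borel $g$,
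\begin{equation}\label{eq:defect}
\int|g|\dd(\mu-\pi'_1)+\int|g|\dd(\nu-\pi'_2)\lesssim\|g\|_{L^{q'}(\mu+\nu)}E^{1/q}.
\end{equation}
Moreover, for all bounded Lipschitz $g$,
\begin{equation}\label{eq:test}
\Big|\int g\dd(\mu-\nu)\Big|\lesssim\|Lg\|_{L^{p'}(\mu)}\UOT(\mu,\nu)^{1/p}+\|g\|_{L^{q'}(\mu+\nu)}\UOT(\mu,\nu)^{1/q}.
\end{equation}
The constants depend only on $c_0$ and $q$.
\end{lemma}

Call a real function $h\in C^\infty(\R^d)$ \emph{admissible} if it is supported in $B_3$, $|h|\le C_0$, and there is a $1$-Lipschitz function $r:\R^d\to(0,\infty)$ such that
\begin{equation}\label{eq:adm}
|\nabla^kh(x)|\le C_k\,r(x)^{p-k}\qquad(x\in\R^d,\ k\ge1).
\end{equation}
The constants $C_k=C_k(d,p)$ are fixed by the next lemma.

\begin{lemma}[Smooth potentials]\label{lem:smooth}
The constants $C_k$ can be chosen so that, for all $\mu,\nu\in\Mp(B_1)$ of equal mass,
\[
\OT(\mu,\nu)\le\sup_{h\ \mathrm{admissible}}\int h\dd(\mu-\nu).
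\]
\end{lemma}

Fix a real radial Schwartz function $\psi_0$ such that $\hat\psi_0$ equals $1$ on $B_1$ and is supported in $B_2$. For $j\ge1$, let $\hat\psi_j(\xi)=\hat\psi_0(2^{-j}\xi)-\hat\psi_0(2^{1-j}\xi)$. Then $h=\sum_{j\ge0}h_j$ with $h_j\triangleq\psi_j*h$. Fourier inversion in polar coordinates gives
\begin{equation}\label{eq:ridge}
h_j(x)=\int g_{j,\theta}(\theta\cdot x)\dd\sigma(\theta),\qquad
g_{j,\theta}(t)\triangleq c_d\int_\R\hat h_j(\tau\theta)|\tau|^{d-1}e^{i\tau t}\dd\tau,
\end{equation}
where $c_d=|\Sd|/(2(2\pi)^d)$. The profiles $g_{j,\theta}$ are real. Put $g^N_\theta\triangleq\sum_{j\le N}g_{j,\theta}$.

\begin{proposition}[Bounds on the profiles]\label{prop:ridge}
If $h$ is admissible, then $\|h_j\|_\infty\lesssim2^{-jp}$. Moreover, for all $x\in B_1$ and $N\ge0$,
\begin{align}
\|\theta\mapsto g^N_\theta(\theta\cdot x)\|_{L^2(\sigma)}&\lesssim2^{N(d/2-p)_+},\label{eq:r0}\\
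\|\theta\mapsto Lg^N_\theta(\theta\cdot x)\|_{L^{\max(p',2)}(\sigma)}&\lesssim2^{N(\kappa-p)}.\label{eq:r1}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $m(\al)\ge m(\be)$ and $\al\ne0$. Set
\[
S=\SUOT(\al,\be),\quad U_\theta=\UOT(\al_\theta,\be_\theta),\quad \delta=m(\al)-m(\be),\quad t=\frac{m(\be)}{m(\al)},\quad\bar\al=t\al.
\]
By \eqref{eq:entropy}, $\D_{\varphi_1}(\bar\al|\al)\lesssim\delta$. Hence
\begin{equation}\label{eq:normalize}
\UOT(\al,\be)\lesssim\OT(\bar\al,\be)+\delta,\qquad\USOT(\al,\be)\lesssim\SOT(\bar\al,\be)+\delta.
\end{equation}

\textbf{Proof of \eqref{eq:m3}.}
Apply Lemma~\ref{lem:plan} with $g=1$ to a plan of energy $E\le U_\theta+1$ between $\al_\theta$ and $\be_\theta$. This gives $\delta\le m(\al)-m(\pi')\lesssim E^{1/q}$. The marginals of $t\pi'$ are dominated by $\bar\al_\theta$ and $\be_\theta$, and the two remainders have mass $t(m(\al)-m(\pi'))$. Any coupling of the remainders costs at most $2^p$ per unit of mass. Therefore $\OT(\bar\al_\theta,\be_\theta)\lesssim E+E^{1/q}\lesssim E^{1/q}$. Let $E$ decrease to $U_\theta$, integrate in $\theta$ and use Jensen's inequality:
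\begin{equation}\label{eq:mass}
\SOT(\bar\al,\be)+\delta\lesssim S^{1/q}.
\end{equation}
With \eqref{eq:normalize}, this proves \eqref{eq:m3}. None of these constants involves $d$.

\textbf{Proof of \eqref{eq:m1}.}
Replacing $q$ by $\max(q,2)$ preserves \eqref{eq:entropy} and $\Lambda$, so we assume $q'\le2$. Let $h$ be admissible. By Proposition~\ref{prop:ridge}, $\|\sum_{j>N}h_j\|_\infty\lesssim2^{-Np}$. For the remaining terms, we use \eqref{eq:ridge}, then \eqref{eq:test} in each direction, and then H\"older's inequality in $\theta$:
\begin{align*}
\Big|\int\sum_{j\le N}h_j\dd(\al-\be)\Big|
&\lesssim\int\Big(\|Lg^N_\theta\|_{L^{p'}(\al_\theta)}U_\theta^{1/p}+\|g^N_\theta\|_{L^{q'}(\al_\theta+\be_\theta)}U_\theta^{1/q}\Big)\dd\sigma(\theta)\\
&\le\|Lg^N_\theta(\theta\cdot x)\|_{L^{p'}(\sigma\otimes\al)}S^{1/p}+\|g^N_\theta(\theta\cdot x)\|_{L^{q'}(\sigma\otimes(\al+\be))}S^{1/q}.
\end{align*}
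In the last two norms, we integrate first in $\theta$ and apply \eqref{eq:r0} and \eqref{eq:r1}. Since $|\int h\dd(\al-\bar\al)|\lesssim\delta$, Lemma~\ref{lem:smooth} and \eqref{eq:mass} give, for every $N\ge0$,
\[
\OT(\bar\al,\be)+\delta\lesssim2^{-Np}\Big(1+2^{N\kappa}S^{1/p}+2^{N\max(p,d/2)}S^{1/q}\Big).
\]
If $S=0$, let $N\to\infty$. Otherwise, as $S\lesssim1$, we can choose $N\ge0$ with $S$ comparable to $2^{-Np\Lambda}$. The bracket is then bounded, because $\Lambda\ge\kappa$ and $p\Lambda/q\ge\max(p,d/2)$. Hence $\OT(\bar\al,\be)+\delta\lesssim S^{1/\Lambda}$. This proves \eqref{eq:m1} and its version for equal masses.

Applying this version with KL penalties and using \eqref{eq:easy}, we also obtain
\begin{equation}\label{eq:bal}
\OT(\mu,\nu)\lesssim\SOT(\mu,\nu)^{1/\kappa}\qquad\text{for }\mu,\nu\in\Mp(B_1)\text{ with }m(\mu)=m(\nu)\lesssim1.
\end{equation}

\textbf{Proof of \eqref{eq:m2}.}
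Let $(\mu,\nu)$ be a competitor for $\USOT(\al,\be)$ with value $E\le\USOT(\al,\be)+1\lesssim1$. Then $m(\mu)=m(\nu)$. By \eqref{eq:entropy}, this mass is at most $2M+E/c_0$, and each measure gives mass at most $E/c_0$ to $\R^d\setminus B_1$. Let $\Pi$ be the identity on $B_1$ and zero elsewhere, and let $\tilde\mu,\tilde\nu$ be the images of $\mu,\nu$ under $\Pi$. As $\Pi$ fixes $\al$ and $\be$, the data processing inequality shows that this replacement does not increase the penalties.

For each $\theta$, lift an optimal coupling of $\mu_\theta,\nu_\theta$ to a coupling of $\mu,\nu$ by disintegration, and take its image under $\Pi\times\Pi$. The cost $|\theta\cdot(x-y)|^p$ is unchanged on $B_1\times B_1$ and becomes at most $2^p$ elsewhere. Thus $\SOT(\tilde\mu,\tilde\nu)\lesssim E$. By \eqref{eq:bal},
\[
\UOT(\al,\be)\le\OT(\tilde\mu,\tilde\nu)+E\lesssim E^{1/\kappa}.
\]
Taking the infimum over competitors finishes the proof.
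\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
By dilation, take $R=1$. The first assertion is \eqref{eq:bal}. If $p=(d+2)/2$, then $\kappa=p$ and $\max(p',2)=2$. Using optimal quadratic couplings of the projections, the Cauchy--Schwarz inequality and \eqref{eq:r1}, we get
\[
\Big|\int\sum_{j\le N}h_j\dd(\mu-\nu)\Big|\le\int\|Lg^N_\theta\|_{L^2(\mu_\theta)}\W_2(\mu_\theta,\nu_\theta)\dd\sigma(\theta)\lesssim\SW_2(\mu,\nu)
\]
for every admissible $h$. Let $N\to\infty$ and apply Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{Plans and potentials: Proof of Lemmas~\ref{lem:plan} and~\ref{lem:smooth}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $w_1,w_2$, with values in $[0,1]$, be the densities of $\pi_1\wedge\mu$ and $\pi_2\wedge\nu$ with respect to $\pi_1$ and $\pi_2$. The plan $\pi'=w_1(s)w_2(t)\pi$ satisfies $\pi_1'\le\mu$ and $\pi_2'\le\nu$.

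Write $\pi_1=u\mu+\pi_1^\perp$. For $u>1$ we have $u(1-1/u)^q\le\min((u-1)^q,u-1)$. Hence, by \eqref{eq:entropy},
\[
\int(1-u)_+^q\dd\mu\le\frac E{c_0},\qquad
\int(1-w_1)^q\dd\pi_1=\int_{\{u>1\}}u\Big(1-\frac1u\Big)^q\dd\mu+m(\pi_1^\perp)\le\frac E{c_0}.
\]
The same bounds hold for the second marginal. Now
\[
\int|g|\dd(\mu-\pi_1')=\int|g|(1-u)_+\dd\mu+\int|g(s)|\,(1-w_2(t))\,w_1(s)\dd\pi(s,t).
\]
The marginals of $w_1(s)\pi$ are dominated by $\mu$ and $\pi_2$. By H\"older's inequality, each term is thus at most $\|g\|_{L^{q'}(\mu)}(E/c_0)^{1/q}$. Exchanging the two marginals gives \eqref{eq:defect}. Finally,
\[
\int g\dd(\mu-\nu)=\int(g(s)-g(t))\dd\pi'+\int g\dd(\mu-\pi_1')-\int g\dd(\nu-\pi_2').
\]
The first term on the right is bounded in absolute value by $\int Lg(s)|s-t|\dd\pi'\le\|Lg\|_{L^{p'}(\mu)}E^{1/p}$. Minimizing over $\pi$ proves \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
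By Kantorovich duality, $\OT(\mu,\nu)$ is the supremum of $\int u\dd\mu-\int v\dd\nu$ over continuous $u,v$ on $B_1$ with $u(y)-v(z)\le|y-z|^p$. Such pairs satisfy $u\le v$. We can add an arbitrarily small constant to $v$ and a common constant to both functions, so we may assume $u<v$ and $\max u=0$. Then $v\ge-2^p$. It suffices to find an admissible $h$ with $u\le h\le v$ on $B_1$.

Let $\Gamma=\{(y,z)\in B_1\times B_1:u(y)\ge v(z)\}$. If $\Gamma$ is empty, take $h=0$. Otherwise, set
\[
r(x)\triangleq\min_{(y,z)\in\Gamma}\max(|x-y|,|x-z|).
\]
This function is $1$-Lipschitz and satisfies $|r(x)-|x||\le1$. It is bounded away from zero, since $\Gamma$ is compact and avoids the diagonal.

\textbf{Local constants.}
Let $U(x)$ be the supremum of $u$, and $V(x)$ the infimum of $v$, over $\{y\in B_1:|y-x|<r(x)\}$. They equal $-\infty$ and $+\infty$ if this set is empty. Define $\bar U(x),\bar V(x)$ in the same way with $|y-x|\le r(x)$. The open ball contains no pair of $\Gamma$, so $U\le V$. The closed ball contains one, so $\bar V\le\bar U$. Also $U\le\bar U$ and $\bar V\le V$. Hence $c\triangleq\max(U,\bar V)$ satisfies $U\le c\le V$ and $\bar V\le c\le\bar U$. It follows that $-2^p\le c\le0$, and that
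\begin{gather}
u(y)\le c(x)\le v(y)\qquad\text{if }y\in B_1,\ |y-x|<r(x),\label{eq:c1}\\
c(x)-c(x')\le\bar U(x)-\bar V(x')\le\big(r(x)+r(x')+|x-x'|\big)^p\qquad\text{for all }x,x'.\label{eq:c2}
\end{gather}

\textbf{Gluing.}
Choose a maximal family of disjoint balls $B(x_i,r_i/20)$, where $r_i=r(x_i)$. Since $r$ is $1$-Lipschitz, the balls $B(x_i,r_i/4)$ cover $\R^d$, and $r_i/2\le r\le3r_i/2$ on $B(x_i,r_i/2)$. Comparing volumes shows that the balls $B(x_i,r_i/2)$ have bounded overlap. Normalizing bump functions, we obtain a smooth partition of unity $\chi_i\ge0$, with $\chi_i$ supported in $B(x_i,r_i/2)$ and $|\nabla^k\chi_i|\le C_{d,k}r_i^{-k}$.

Let $\tilde h=\sum_ic(x_i)\chi_i$. Then $|\tilde h|\le2^p$, and $u\le\tilde h\le v$ on $B_1$ by \eqref{eq:c1}. For $k\ge1$ we have $\nabla^k\tilde h(x)=\sum_i(c(x_i)-c(x))\nabla^k\chi_i(x)$, so \eqref{eq:c2} gives \eqref{eq:adm} for $\tilde h$. Finally, multiply $\tilde h$ by a fixed cutoff that equals $1$ on $B_2$ and is supported in $B_3$. This only changes the constants in \eqref{eq:adm}, because $1\le r\le4$ on $B_3\setminus B_2$.
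\end{proof}

\subsection{Orthogonality between scales: Proof of Proposition~\ref{prop:ridge}}\label{app:ridge}

We use three classical inequalities. Below, $\mathbf M$ is the Hardy--Littlewood maximal operator on $\R^d$, and $\Delta$ is the Laplace--Beltrami operator on $\Sd$.
\begin{itemize}
\item[(F1)] $\|(\sum_j|\mathbf Mf_j|^2)^{1/2}\|_{6}\lesssim\|(\sum_j|f_j|^2)^{1/2}\|_{6}$ \citep{fs}.
\item[(F2)] $\|(\sum_{j\ge1}4^j|\psi_j*f|^2)^{1/2}\|_{6}\lesssim\|\nabla f\|_{6}$ for $f\in C_c^\infty(\R^d)$. This is the Littlewood--Paley inequality applied to $\nabla f$ \citep[Section 6.1]{grafakos}.
\item[(F3)] $\|\sup_{t>0}|e^{t\Delta}Y|\|_{L^2(\sigma)}\lesssim\|Y\|_{L^2(\sigma)}$ \citep[Chapter III]{steinLP}.
\end{itemize}

\begin{lemma}[Square summability]\label{lem:lp}
If $h$ is admissible, then $|h_j(x)|\lesssim2^{-jp}(1+|x|)^{-d-2}$. Moreover, for every $x_0\in B_1$,
\begin{equation}\label{eq:bj}
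\sum_{j\ge0}b_j^2\lesssim1,\qquad\text{where}\quad b_j^2\triangleq4^{jp}\int|h_j(x_0+x)|^2\big(|x|^{-1}+|x|^2\big)\dd x.
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ is bounded and supported in $B_3$. The decay of the kernels therefore gives $|h_0(x)|\lesssim(1+|x|)^{-d-2}$ everywhere, and $|h_j(x)|\lesssim2^{-j(p+1)}|x|^{-d-2}$ outside $B_4$. It remains to consider $h_j$ on $B_4$ for $j\ge1$. Put $\omega(t)=\min(t^{p-1},t^{-1})\le1$ and $\omega_j(y)=\omega(2^jr(y))\mathbf 1_{B_5}(y)$. We claim that
\begin{equation}\label{eq:pointwise}
|h_j(x)|\lesssim2^{-jp}\,\mathbf M\omega_j(x)\qquad(x\in B_4,\ j\ge1).
\end{equation}

Suppose first that $2^jr(x)\le1$. Since $\hat\psi_j$ vanishes near the origin, $\psi_j=2^{-j}\operatorname{div}[2^{jd}\Psi(2^j\cdot)]$ for a fixed Schwartz vector field $\Psi$. We have $2^jr(y)\le1+2^j|x-y|$ and $t^{p-1}=\omega(t)\max(1,t)^p$. So \eqref{eq:adm} with $k=1$ gives
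\[
|h_j(x)|\lesssim2^{-jp}\int2^{jd}|\Psi(2^j(x-y))|\,(1+2^j|x-y|)^p\,\omega_j(y)\dd y\lesssim2^{-jp}\,\mathbf M\omega_j(x).
\]

Suppose now that $2^jr(x)>1$. Let $k=\lceil p\rceil+1$, and let $T$ be the Taylor polynomial of $h$ at $x$ of degree $k-1$. Then
\[
|h(y)-T(y)|\lesssim r(x)^{p-k}|y-x|^k\qquad(y\in\R^d).
\]
For $|y-x|\le r(x)/2$, this is Taylor's formula. For larger $|y-x|$, \eqref{eq:adm} gives $|h(y)-h(x)|\lesssim|y-x|^p$, and the term of degree $i\ge1$ in $T$ is $\lesssim r(x)^{p-i}|y-x|^i$. All these quantities obey the stated bound. Every moment of $\psi_j$ vanishes, so $|h_j(x)|\lesssim2^{-jk}r(x)^{p-k}\le2^{-jp}\omega_j(x)$. As $\omega_j$ is continuous at $x$, this proves \eqref{eq:pointwise}, and hence the first assertion.

Let $Q=(\sum_{j\ge1}4^{jp}|h_j|^2)^{1/2}$. If $p>1$, then $\sum_j\omega(2^jt)^2\lesssim1$ uniformly in $t>0$, so $\|Q\|_{L^6(B_4)}\lesssim1$ by \eqref{eq:pointwise} and (F1). If $p=1$, then $|\nabla h|\lesssim1$, and the same bound follows from (F2). Since $d\ge2$, the function $|x|^{-1}$ is locally in $L^{3/2}$. H\"older's inequality now yields \eqref{eq:bj}.
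\end{proof}

\begin{lemma}[Maximal inequality at the critical orders]\label{lem:critical}
Let $l\in\{0,1\}$ and $p=d/2+l$. Let $h$ be admissible and $x_0\in B_1$. Set $a_j(\theta)=g_{j,\theta}^{(l)}(\theta\cdot x_0)$ and $A_n=\sum_{j\le n}a_j$. Then $\|\sup_{n\ge0}|A_n|\|_{L^2(\sigma)}\lesssim1$.
\end{lemma}

\begin{proof}
With $k_j=h_j(x_0+\cdot)$, we have
\[
a_j(\theta)=c_d\int_{|\tau|\le2^{j+1}}(i\tau)^l|\tau|^{d-1}\hat k_j(\tau\theta)\dd\tau.
\]
The Cauchy--Schwarz inequality for the measure $|\tau|^{d-1}\dd\tau$, followed by Plancherel's identity in polar coordinates, gives $\|a_j\|_2\lesssim2^{jp}\|k_j\|_2$. Differentiating in $\theta$ produces a factor $\tau$ and a derivative of $\hat k_j$. So the same computation gives $\|\nabla a_j\|_2\lesssim2^{j(p+1)}\||x|k_j\|_2$. As $|x|^{-1}+|x|^2\ge1$, we obtain
\begin{equation}\label{eq:high}
\|a_j\|_2\lesssim b_j,\qquad\|a_j\|_{H^1}\lesssim2^jb_j,
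\end{equation}
where $\|Y\|_{H^1}^2=\|Y\|_2^2+\|\nabla Y\|_2^2$ on the sphere.

\textbf{Slowly varying functions are almost orthogonal to $a_j$.}
Let $j\ge1$ and $Y\in C^\infty(\Sd)$. Fix $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/2,2]$. In polar coordinates, $\int a_jY\dd\sigma$ is a constant multiple of $\int\hat k_jZ=\int k_j\hat Z$, where
\[
Z(\xi)=|\xi|^l\chi(2^{-j}|\xi|)\Big[Y\Big(\frac\xi{|\xi|}\Big)+(-1)^lY\Big(-\frac\xi{|\xi|}\Big)\Big].
\]
We have $\|Z\|_2\lesssim2^{jp}\|Y\|_2$ and $\|\nabla Z\|_2\lesssim2^{j(p-1)}\|Y\|_{H^1}$. Furthermore,
\[
\Big|\int k_j\hat Z\Big|\le\big\||x|^{-1/2}k_j\big\|_2\,\big\||x|^{1/2}\hat Z\big\|_2\lesssim2^{-jp}b_j\,\|Z\|_2^{1/2}\|\nabla Z\|_2^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:low}
\Big|\int a_jY\dd\sigma\Big|\lesssim2^{-j/2}b_j\,\|Y\|_2^{1/2}\|Y\|_{H^1}^{1/2}.
\end{equation}
Take $Y=a_i$ with $i<j$. By \eqref{eq:high}, $|\int a_ia_j\dd\sigma|\lesssim2^{-(j-i)/2}b_ib_j$. Expanding the square, we conclude that $\|A_N\|_2^2\lesssim\sum_jb_j^2\lesssim1$ for all $N$.

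\textbf{The maximal function.}
Let $P_n=\exp(4^{-n}\Delta)$. It is a self-adjoint contraction of $L^2(\sigma)$, and the spectral theorem gives
\[
\|(I-P_n)Y\|_2\le2^{-n}\|Y\|_{H^1},\qquad\|P_nY\|_{H^1}\lesssim2^n\|Y\|_2.
\]
For $j\le n$, \eqref{eq:high} yields $\|(I-P_n)a_j\|_2\lesssim2^{j-n}b_j$. For $j>n$, \eqref{eq:low} applied to $P_nY$ yields $\|P_na_j\|_2\lesssim2^{(n-j)/2}b_j$ by duality. For $n\le N$, write
\[
A_n-P_nA_N=\sum_{j\le n}(I-P_n)a_j-\sum_{n<j\le N}P_na_j.
\]
The norm of this function is $\lesssim\sum_j2^{-|j-n|/2}b_j$. By (F3) and Young's inequality for sequences,
\[
\Big\|\max_{n\le N}|A_n|\Big\|_2^2\lesssim\|A_N\|_2^2+\sum_{n\le N}\|A_n-P_nA_N\|_2^2\lesssim\sum_jb_j^2\lesssim1.
\]
The lemma follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
The bound on $\|h_j\|_\infty$ is part of Lemma~\ref{lem:lp}. Let $G_j(\theta)=\|g_{j,\theta}\|_\infty$. By Bernstein's inequality, $\|g^{(l)}_{j,\theta}\|_\infty\lesssim2^{jl}G_j(\theta)$ for $l=1,2$.

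\textbf{One scale.}
As in \citet[Lemma 3.4]{zighem}, we have
\begin{equation}\label{eq:onescale}
\|G_j\|_{L^2(\sigma)}\lesssim2^{jd/2}\|h_j\|_2\lesssim2^{j(d/2-p)},\qquad\|G_j\|_{L^\infty(\sigma)}\lesssim2^{j(d-1-p)}.
\end{equation}
The first bound follows from \eqref{eq:ridge} by Cauchy--Schwarz and Plancherel. The second is immediate for $j=0$. For $j\ge1$, the Fourier slice identity shows that $g_{j,\theta}$ is the convolution of $\mathcal R_\theta h_j$ with a kernel whose Fourier transform is $2\pi c_d|\tau|^{d-1}\chi(2^{-j}|\tau|)$, with $\chi$ as above. This kernel has $L^1$ norm $\lesssim2^{j(d-1)}$, and $|\mathcal R_\theta h_j|\lesssim2^{-jp}$ by Lemma~\ref{lem:lp}.

H\"older's inequality between the two bounds in \eqref{eq:onescale} gives
\[
\|2^jG_j\|_{L^{\max(p',2)}(\sigma)}\lesssim2^{j(s_p-p)}.
\]
Summing geometric series proves \eqref{eq:r0} when $p\ne d/2$, and \eqref{eq:r1} when $p\ne s_p$.

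\textbf{The critical cases.}
If $p=d/2$, then \eqref{eq:r0} follows from Lemma~\ref{lem:critical} with $l=0$. If $p=s_p$, then $p\ge2$, so $p=d/2+1$. Let $A_n$ be as in Lemma~\ref{lem:critical} with $l=1$ and $x_0=x$, and put $s=\theta\cdot x$. Given $t\ne s$, choose $n\in\mathbb Z$ with $1/2<2^n|t-s|\le1$. Consider the quotient $(g_{j,\theta}(t)-g_{j,\theta}(s))/(t-s)$. For $j\le n$, it differs from $g_{j,\theta}'(s)$ by $O(2^{j-n}2^jG_j(\theta))$. For $j>n$, it is $O(2^{n-j}2^jG_j(\theta))$. Summing over $j\le N$ and taking the supremum in $t$, we get
\[
Lg_\theta^N(\theta\cdot x)\lesssim\sup_{n\ge0}|A_n(\theta)|+\sup_{j\ge0}2^jG_j(\theta).
\]
The first term is bounded in $L^2(\sigma)$ by Lemma~\ref{lem:critical}. So is the second, since $\sum_j\|2^jG_j\|_2^2\lesssim\sum_j4^{jp}\|h_j\|_2^2\lesssim1$ by \eqref{eq:onescale} and \eqref{eq:bj}.
\end{proof}

\subsection{Optimality: Proof of Theorem~\ref{thm:sharp}}

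We use the following observation of \citet[Lemma 4.1]{zighem}. Let $\mu,\nu$ be compactly supported measures of equal mass on $\R$, with distribution functions $F_\mu,F_\nu$. Suppose that both dominate $\ell(t)\dd t$, where $\ell\ge0$. Then, for $v>0$,
\begin{equation}\label{eq:cdf}
|F_\mu-F_\nu|\le v\ell\quad\Longrightarrow\quad\OT(\mu,\nu)\le v^pm(\mu).
\end{equation}
Indeed, $F_\mu(t+v)-F_\nu(t)\ge\int_t^{t+v}\ell-v\ell(s)$ for $s\in[t,t+v]$, and averaging in $s$ gives $F_\mu(t+v)\ge F_\nu(t)$. By symmetry, the quantile functions differ by at most $v$.

\paragraph{Example 1: A background with gaps.}
We construct measures such that, as $\eps\to0$,
\begin{equation}\label{eq:ex1}
\SUOT\lesssim\eps^q,\qquad\USOT\gtrsim\eps.
\end{equation}
Let $H_1(t)=\mathbf 1_{\{|t|<1\}}$, $H_2(t)=-\mathbf 1_{\{1<|t|<2\}}$ and $J=\{\pm1,\pm2\}$. Consider the open set
\[
\Omega=\{x\in\R^d:\ |x|<5,\ \ x_1,x_2\notin J,\ \ H_1(x_1)+H_2(x_2)=0\}.
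\]
Every line through the origin in the $(x_1,x_2)$-plane meets $\Omega$. Indeed, it contains a point with $|x_1|<1<|x_2|<2$, or with $|x_2|<1<|x_1|<2$, or with $|x_1|=|x_2|=3$. Every hyperplane $\theta^\perp$ contains such a line, and hence the center of a closed ball included in $\Omega$. All nearby hyperplanes cut this ball in a section of measure bounded below. By compactness of $\Sd$, we get a finite union $K\subset\Omega$ of closed balls and constants $c>0$, $r_0\in(0,1/2)$ with the following property. If $\lambda$ is the Lebesgue measure on $K$, then every $\lambda_\theta$ has density at least $c$ on $[-r_0,r_0]$. Note that $H_1(x_1)+H_2(x_2)=1$ on $B_{r_0}$, so $B_{r_0}$ is disjoint from $K$.

Let $\eta$ be the uniform probability on $B_{r_0}$, and take $\al=\lambda+\eps\eta$ and $\be=\lambda$. The density of $\al_\theta$ with respect to $\be_\theta$ is $1+O(\eps)$, uniformly in $\theta$. The diagonal plan with marginals $\al_\theta$ gives $\UOT(\al_\theta,\be_\theta)\le\D_{\varphi_2}(\al_\theta|\be_\theta)\lesssim\eps^q$. This is the first bound in \eqref{eq:ex1}.

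For the second, choose $\varrho\in(0,1)$ such that $x_1$ and $x_2$ are at distance more than $2\varrho$ from $J$ for all $x\in K\cup B_{r_0}$. The caps $\Theta_i=\{\theta\in\Sd:|\theta-e_i|\le\varrho/5\}$, $i=1,2$, are disjoint and have the same measure $w>0$. Let $H_i^-(s)=\min_{|t-s|\le\varrho}H_i(t)$ and $\tau=\min(\varrho^p,c_0)$. Then
\[
\tau\big(H_i^-(s)-H_i(t)\big)\le\tau\mathbf 1_{\{|s-t|>\varrho\}}\le|s-t|^p\qquad(s,t\in\R).
\]
Hence $\SOT(\mu,\nu)\ge\int f\dd\mu+\int g\dd\nu$ for all $\mu,\nu\in\Mp(\R^d)$, where
\[
f(x)=\tau\sum_{i=1}^2\int_{\Theta_i}H_i^-(\theta\cdot x)\dd\sigma(\theta),\qquad
g(x)=-\tau\sum_{i=1}^2\int_{\Theta_i}H_i(\theta\cdot x)\dd\sigma(\theta).
\]
Put $\varphi_i^\circ(z)=\inf_{s\ge0}(zs+\varphi_i(s))$. Since $|f|\le c_0\le\varphi'_{1,\infty}$, the Lebesgue decomposition of $\mu$ gives $\int f\dd\mu+\D_{\varphi_1}(\mu|\al)\ge\int\varphi_1^\circ(f)\dd\al$. The same holds for $g$ and $\nu$. Therefore
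\[
\USOT(\al,\be)\ge\int\varphi_1^\circ(f)\dd\al+\int\varphi_2^\circ(g)\dd\be.
\]
On $K\cup B_{r_0}$ we have $f=-g=\tau w(H_1(x_1)+H_2(x_2))$. This equals $0$ on $K$ and $\tau w$ on $B_{r_0}$. As $\varphi_i^\circ(0)=0$, the lower bound is $\eps\varphi_1^\circ(\tau w)$, and $\varphi_1^\circ(\tau w)>0$ by \eqref{eq:entropy}. This proves \eqref{eq:ex1}.

\paragraph{Example 2: A small mass moved by a fixed distance.}
Following the mechanism of \citet[Section 4.2]{zighem}, we obtain
\begin{equation}\label{eq:ex2}
\SOT\lesssim\eps^p,\qquad\UOT\gtrsim\eps.
\end{equation}
Keep $\lambda$, and let $\eta_1,\eta_2$ be the uniform probabilities on two disjoint closed balls $Z_1,Z_2\subset B_{r_0}$. Take $\al=\lambda+\eps\eta_1$ and $\be=\lambda+\eps\eta_2$. The projected distribution functions differ by at most $\eps\mathbf 1_{[-r_0,r_0]}$, so \eqref{eq:cdf} gives the first bound.

Now apply Lemma~\ref{lem:plan} to a plan of energy $E$ between $\al$ and $\be$. Since $\pi_2'\le\be$ and $Z_1$ is at a fixed positive distance from the support of $\be$, we have $\pi_1'(Z_1)\lesssim E$. Then \eqref{eq:defect} with $g=\mathbf 1_{Z_1}$ gives $\eps\lesssim E+\eps^{1-1/q}E^{1/q}$. This forces $E\gtrsim\eps$.

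\paragraph{Example 3: Oscillations.}
We use the phases and the concentrated background of \citet[Section 4.1]{zighem}, and estimate the unbalanced losses on them. Write $x=(x_1,x',x_d)$ with $x'\in\R^{d-2}$, and likewise $\theta=(\theta_1,\theta',\theta_d)$. Fix a nonzero real smooth function $\zeta$ with compact support in $\{|x|<1/2,\ x_d>1/4\}$. For $\iota\in\{0,1\}$ and $n\ge1$, set
\[
\Phi(x)=\frac{x_1}{x_d}+\iota\frac{|x'|^2}{x_d^2},\qquad
f_n=\frac1n\partial_1(\zeta\sin n\Phi)=\frac\zeta{x_d}\cos n\Phi+\frac{\partial_1\zeta}n\sin n\Phi.
\]
Let $\be$ have density $\sup_k\|f_k\|_\infty+n^d(1+n|x|)^{-d-1}$ on $B_1$, and let $\al=\be+f_n\dd x$. Then $0\le\al\le2\be$, and the two masses are equal and bounded in $n$. Both measures dominate $n^d(1+n|x|)^{-d-1}\dd x$ on $B_1$. Integrate this density over the disc of center $t\theta$ and radius $(|t|+1/n)/2$ in $\{\theta\cdot x=t\}$. This shows that $\al_\theta$ and $\be_\theta$ have densities $\gtrsim\ell_n(t)$, where
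\[
\ell_n(t)\triangleq n(1+n|t|)^{-2}\mathbf 1_{\{|t|\le1/2\}}.
\]

For the lower bound, take $g=\zeta\cos n\Phi$. Then $|g|\lesssim1$ and $Lg\lesssim n$. Since $\partial_1\Phi=1/x_d$, we have $\int gf_n\to\frac12\int\zeta^2/x_d>0$. For large $n$, \eqref{eq:test} in $\R^d$ thus reads $1\lesssim n\,\UOT^{1/p}+\UOT^{1/q}$. Hence
\begin{equation}\label{eq:ex3low}
\UOT(\al,\be)\gtrsim n^{-p}.
\end{equation}

For the upper bounds, let $w_n(\theta)=(1+n|\theta'|)^{-d}$ if $\iota=0$, and $w_n(\theta)=n^{-(d-2)/2}$ if $\iota=1$. We claim that, for each amplitude $a\in\{\zeta,\zeta/x_d,\partial_1\zeta\}$,
\begin{equation}\label{eq:radon}
|\mathcal R_\theta(ae^{in\Phi})(t)|\lesssim n^{-1}w_n(\theta)\ell_n(t).
\end{equation}
The left side vanishes for $|t|>1/2$. Suppose that $|\theta_1|$ is below a small fixed constant. Then the derivative of $\Phi$ along the tangent vector $e_1-\theta_1\theta$ is at least $1$ on the support of $\zeta$. Repeated integration by parts gives the bound $O(n^{-d-2})$, which implies \eqref{eq:radon}.

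For the other directions, parametrize the hyperplane by $y=x'/x_d$ and $z=1/x_d$. The phase becomes
\[
\Phi=\frac{tz-\theta'\cdot y-\theta_d}{\theta_1}+\iota|y|^2.
\]
The new amplitude has support and derivatives bounded uniformly in $(\theta,t)$. Integrating by parts twice in $z$ when $n|t|\ge1$ yields the factor $(1+n|t|)^{-2}$. The integral in $y$, which is absent if $d=2$, yields the factor $w_n(\theta)$. For $\iota=0$, this is again integration by parts. For $\iota=1$, it is the bound $|\int A(y)e^{i(n|y|^2+\xi\cdot y)}\dd y|\lesssim n^{-(d-2)/2}\|\hat A\|_1$, which holds because the Fourier transform of $e^{in|y|^2}$ has constant modulus $(\pi/n)^{(d-2)/2}$. This proves \eqref{eq:radon}.

The signed measure $\al_\theta-\be_\theta$ has density $\mathcal R_\theta f_n$ and distribution function $n^{-1}\theta_1\mathcal R_\theta(\zeta\sin n\Phi)$. By \eqref{eq:radon}, these are $O(n^{-1}w_n\ell_n)$ and $O(n^{-2}w_n\ell_n)$ respectively. Using \eqref{eq:cdf} and the diagonal plan, we get
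\[
\OT(\al_\theta,\be_\theta)\lesssim\big(n^{-2}w_n(\theta)\big)^p,\qquad
\UOT(\al_\theta,\be_\theta)\le\D_{\varphi_2}(\al_\theta|\be_\theta)\lesssim\big(n^{-1}w_n(\theta)\big)^q.
\]
For $\iota=0$, we have $\int w_n^p\dd\sigma\lesssim n^{-(d-2)}$, because $\sigma(|\theta'|\le s)\lesssim s^{d-2}$. Integrating in $\theta$ therefore gives
\begin{align}
\SOT(\al,\be)&\lesssim n^{-ps_p}&&\text{with $\iota=0$ if $p\le2$, and $\iota=1$ if $p\ge2$},\label{eq:ex3a}\\
\SUOT(\al,\be)&\lesssim n^{-qd/2}&&\text{with $\iota=1$}.\label{eq:ex3b}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We combine the examples with \eqref{eq:easy}. For \eqref{eq:m3}, use \eqref{eq:ex1}. For \eqref{eq:m2}, use \eqref{eq:ex2} if $\kappa=p$, and \eqref{eq:ex3low} with \eqref{eq:ex3a} if $\kappa=s_p$. The same two examples apply to \eqref{eq:m1} when $\Lambda=\kappa$. If $\Lambda=q$, use \eqref{eq:ex1}. If $\Lambda=qd/(2p)$, use \eqref{eq:ex3low} with \eqref{eq:ex3b}. In every case $\mathcal L'\to0$ and $\mathcal L\gtrsim(\mathcal L')^\gamma$. Finally, $\mathcal L>0$ in all the examples, so $\mathcal L'>0$ by Theorem~\ref{thm:main}.
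\end{proof}

\end{document}
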